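# Beyond Margin Mean and Variance: The Complexity of Large Margin Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Large margin Distribution Machine (LDM) adds the mean and the variance of the training margins to the objective of the support vector machine. We determine the cost of adding further statistics, such as higher moments. Fix the weights of the mean and the variance, and fix a piecewise smooth loss that has no concave kink and meets mild regularity conditions. Suppose that the instances lie in the unit ball, that the regularized objective has a global minimizer of norm at most $B$, and that additive accuracy $\varepsilon$ is required.

If the second derivative of the loss never falls below $-4\lambda_1$, where $\lambda_1$ is the weight of the variance, training takes polynomial time. For every other such loss we prove a lower bound under the Gap Exponential Time Hypothesis and give a matching algorithm. Up to polynomial factors, the optimal time is $2^{\Theta(B^2/\varepsilon)}$, $2^{\Theta(B^2/\varepsilon^{2/3})}$ or $2^{\Theta(B^2/\varepsilon^{1/2})}$, depending only on the jumps of the first three derivatives of the loss. With the hinge loss of LDM present, the first case applies.

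## 1. Introduction

The support vector machine (SVM) judges a linear classifier by its smallest margins. Work on boosting has shown that the rest of the margin distribution also matters [1]. Motivated by this, Zhang and Zhou [2] proposed LDM, which rewards the margin mean and penalizes the margin variance. Its objective is convex, and they gave efficient methods for minimizing it.

Two moments describe a distribution only coarsely. One might also reward the third moment, penalize the fourth, or charge a bounded cost for small margins. Each change adds the average of some function of the margins to the objective, and may destroy convexity. Zhang and Zhou count non-convexity as a drawback of the earlier method of Garg and Roth [3]. This raises the question of how far their own formulation can be extended while remaining solvable.

For Lipschitz losses on the unit ball, time $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ is known to suffice, up to polynomial factors. Polynomial time is impossible for one particular piecewise linear loss unless $\mathrm{RP}=\mathrm{NP}$ [4]. These results do not say which statistics are hard, how hard they are, or how they interact with the variance term.

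In this paper, we answer these questions for all losses that are admissible in the sense of Section 3.1. The variance term absorbs negative curvature up to $4\lambda_1$, although the objective may still be non-convex. Beyond this threshold every admissible loss is hard, and under the Gap Exponential Time Hypothesis (Gap-ETH) we determine the exponent of the running time up to a constant factor.

For example, add the third and fourth raw margin moments to LDM with weights $\lambda_3$ and $\lambda_4>0$. Training takes polynomial time if $3\lambda_3^2\le16\lambda_1\lambda_4$, and otherwise takes time $2^{\Theta(B^2/\varepsilon)}$ under Gap-ETH. All our results concern the worst-case cost of minimizing the training objective.

Section 2 fixes the notation and the hardness assumptions. Section 3 states and proves the classification, and Section 4 applies it to concrete losses. Section 5 reviews related work, and Section 6 closes the paper.

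## 2. Preliminaries

A training set consists of instances $\mathbf x_1,\dots,\mathbf x_m$ in the unit ball of $\mathbb R^d$ and labels $y_i\in\{\pm1\}$. Only the signed examples $\mathbf z_i=y_i\mathbf x_i$ will matter. The margins of $\mathbf w$ are $\gamma_i=\gamma_i(\mathbf w)=\mathbf w^\top\mathbf z_i$. With the normalization used in the optimization problem of [2], the margin mean and variance are
$$
\bar\gamma=\frac1m\sum_i\gamma_i,\qquad
\hat\gamma=\frac1{m^2}\sum_{i,j}(\gamma_i-\gamma_j)^2=\frac2m\sum_i\gamma_i^2-2\bar\gamma^2 .
$$
LDM minimizes a combination of $\|\mathbf w\|^2$, $\hat\gamma$, $-\bar\gamma$ and the hinge losses $(1-\gamma_i)_+$ with positive weights.

All algorithms may be randomized and must succeed with probability at least $2/3$. Gap-ETH [5, 6] states that for some $c>0$, no algorithm running in time $O(2^{cn})$ can distinguish satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a fraction $c$ of the clauses.

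Let $\mathrm{Cut}(D,\mu)$ be the following task: given a multigraph with $k$ vertices and maximum degree at most $D$, find a cut with at least $\mathrm{OPT}-\mu k$ edges.

**Fact 1.** *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there are $D,\mu>0$ for which $\mathrm{Cut}(D,\mu)$ has no polynomial-time algorithm. Under Gap-ETH, there are $D,\mu,c>0$ for which it has no algorithm running in time $O(2^{ck})$.*

This follows from the PCP theorem [7] and from Gap-ETH, respectively, through the L-reduction from MAX-3SAT to bounded-degree MAX-CUT [8, 9]. The reduction has linear size, because it increases the optimum by at most a constant factor and a maximum cut contains at least half of the edges.

## 3. LDM with a General Loss

We first state the classification, then give the algorithms, and finally prove the lower bound.

### 3.1 Formulation

Collect the hinge loss, if present, and all additional statistics into one function $\ell$. Consider
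$$
g(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\lambda_1\hat\gamma-\lambda_2\bar\gamma+\frac1m\sum_i\ell(\gamma_i). \tag{1}
$$
Up to a rescaling of its parameters, LDM is the case $\ell(u)=C(1-u)_+$. With $\psi(u)=\ell(u)+2\lambda_1u^2-\lambda_2u$, we can write
$$
g(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_i\psi(\gamma_i)-2\lambda_1\bar\gamma^2. \tag{2}
$$

We assume that $\ell$ is continuous, and that finitely many nonzero *breakpoints* divide $\mathbb R$ into closed intervals on each of which $\ell$ is $C^4$. All other points are called *regular*. A triple $(\ell,\lambda_1,\lambda_2)$ with $\lambda_1,\lambda_2\ge0$ is *admissible* if the following hold.

- **(A1)** The functions $\ell$ and $\ell''$ are bounded below, $\ell'$ has no downward jump, and $|\ell'|$ grows at most polynomially.
- **(A2)** We have $\ell'(0)<\lambda_2$, so small positive margins are rewarded. If $\lambda_1=0$, then $\lambda_2=0$ and $\ell$ is non-increasing.
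- **(A3)** If $\ell\in C^2$, then $\ell^{(4)}$ is bounded above, and $\inf\ell''$ is attained when it is negative.

Define the *negative curvature* $\kappa=\max\{0,-\inf\ell''\}$ and the *order*
$$
s=\begin{cases}
2&\text{if }\ell'\text{ or }\ell''\text{ has a jump},\\
3&\text{if }\ell\in C^2\text{ and }\ell'''\text{ has an upward jump},\\
4&\text{otherwise.}
\end{cases}
$$

The triple $(\ell,\lambda_1,\lambda_2)$ is fixed, and all constants may depend on it. The *training problem* receives the examples and numbers $\lambda,\varepsilon\in(0,1]$ and $B\ge1$. It is promised that $g$ has a global minimizer $\mathbf w^*$ over $\mathbb R^d$ with $\|\mathbf w^*\|\le B$. The goal is to find $\mathbf w$ with $g(\mathbf w)\le g(\mathbf w^*)+\varepsilon$.

We write $\mathrm{poly}$ for a polynomial in the input length, $B$ and $1/\varepsilon$. The upper bounds count arithmetic operations, Gaussian samples and evaluations of $\ell$ and $\ell'$. The algorithms tolerate inverse-polynomial rounding errors, so for efficiently computable losses and weights the bounds also hold in the bit model.

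**Theorem 1.** *Let $(\ell,\lambda_1,\lambda_2)$ be admissible, and put $H=B^2/\varepsilon^{2/s}$.*

*(a) If $\kappa\le4\lambda_1$, training takes time $\mathrm{poly}$.*

*(b) If $\kappa>4\lambda_1$, training takes time at most $2^{O(H)}\,\mathrm{poly}$.*

*(c) If $\kappa>4\lambda_1$, time $\mathrm{poly}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under Gap-ETH, there is $c>0$ for which time $2^{cH}\,\mathrm{poly}$ is impossible. Both claims remain true when $B$ is fixed to a suitable constant, and also when $\varepsilon$ is fixed to a suitable constant.*

We abbreviate (b) and (c) by saying that the time is $2^{\Theta(H)}$.

### 3.2 Optimization

Our algorithms add a nonnegative penalty to $g$ and run projected gradient descent on the sum $F$. They rely on the following standard fact [10]. Suppose that a vector field $G$ satisfies $\|G(\mathbf w)\|\le M$ and
$$
F(\mathbf w)-F(\mathbf w^*)\le G(\mathbf w)^\top(\mathbf w-\mathbf w^*) \tag{3}
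$$
on the ball of radius $B$. Start at $\mathbf 0$ and take $n$ projected steps along $-G$ with step size $B/(M\sqrt n)$. Then some iterate satisfies $F\le F(\mathbf w^*)+BM/\sqrt n$.

This follows by telescoping the squared distances to $\mathbf w^*$. It requires neither that $F$ be convex nor that $\mathbf w^*$ minimize $F$.

#### 3.2.1 Small Negative Curvature

**Proof of Theorem 1(a).** If $\kappa\le4\lambda_1$, then $\psi$ is convex. By (2), the function $F_b=g+2\lambda_1(\bar\gamma-b)^2$ is convex for every real $b$.

Let $b$ range over a grid of $O(B/\sqrt\varepsilon)$ points in $[-B,B]$. Some grid point has $F_b(\mathbf w^*)\le g(\mathbf w^*)+\varepsilon/2$. Minimize each $F_b$ over the ball to accuracy $\varepsilon/2$, and return the result with the smallest $g$. Since $g\le F_b$, this point is $\varepsilon$-optimal. $\square$

#### 3.2.2 Large Negative Curvature

When $\kappa>4\lambda_1$, we guess all the margins approximately. For a guess $\mathbf v\in\mathbb R^d$, let
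$$
F_{\mathbf v}(\mathbf w)=g(\mathbf w)+P(\mathbf w-\mathbf v),\qquad P(\mathbf w)=\frac1m\sum_i\chi(\gamma_i(\mathbf w)).
$$
For $s=2$, take $\chi(u)=\kappa u^2/2$. For $s\ge3$, take $\chi(u)=Lu^4+J|u|^3$, where $L\ge1$ is an upper bound on $\ell^{(4)}$ and $J$ is the sum of the upward jumps of $\ell'''$. Thus $J=0$ when $s=4$.

**Lemma 1.** *For every $\mathbf v$, the function $F_{\mathbf v}$ satisfies (3), with $G$ a subgradient if $s=2$ and the gradient if $s\ge3$.*

**Proof.** If $s=2$, then $F_{\mathbf v}$ is convex. Let $s\ge3$, and consider the divided difference at the nodes $0,0,1,1,2$:
$$
\mathcal T f=f(1)-f'(1)+\tfrac14f(2)-\tfrac54f(0)-\tfrac12f'(0).
$$
It vanishes on cubic polynomials. Taylor's formula therefore gives $\mathcal Tf=\int_0^2 n(r)\,df'''(r)$, where
$$
n(r)=\frac{r^2(6-5r)}{24}\ \text{ on }[0,1],\qquad n(r)=\frac{(2-r)^3}{24}\ \text{ on }[1,2].
$$
This kernel satisfies $0\le n\le1/18$ and $\int_0^2 n=1/24$.

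Apply this to $f(r)=g(\mathbf w^*+r(\mathbf w-\mathbf w^*))-g(\mathbf w^*)$, and put $h_i=\gamma_i(\mathbf w-\mathbf w^*)$. Global optimality gives $f(0)=f'(0)=0$ and $f(2)\ge0$. Only the last term of (1) contributes to $f'''$, so
$$
g(\mathbf w)-g(\mathbf w^*)-\nabla g(\mathbf w)^\top(\mathbf w-\mathbf w^*)\le\mathcal Tf\le\frac1m\sum_i\Big(\frac{Lh_i^4}{24}+\frac{J|h_i|^3}{18}\Big).
$$

For $p\ge2$, the function $|u|^p$ exceeds any of its tangent lines by at least $2^{2-p}|h|^p$ at distance $h$ from the point of tangency. Hence
$$
P(\mathbf w-\mathbf v)-P(\mathbf w^*-\mathbf v)-\nabla P(\mathbf w-\mathbf v)^\top(\mathbf w-\mathbf w^*)\le-\frac1m\sum_i\Big(\frac{Lh_i^4}4+\frac{J|h_i|^3}2\Big).
$$
Adding the two inequalities proves (3). $\square$

There is a constant $K\ge1$ such that $\mathbb E\,P(\mathbf v)\le K\theta^s$ whenever $\mathbf v\sim N(\mathbf 0,\theta^2I)$ and $\theta\le1$. The algorithm is as follows.

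> **Algorithm 1.**
> 1. Set $\theta=(\varepsilon/4K)^{1/s}$.
> 2. Repeat $\lceil4e^{B^2/2\theta^2}\rceil$ times: draw $\mathbf v\sim N(\mathbf 0,\theta^2I)$ and take $\mathrm{poly}$ projected gradient steps on $F_{\mathbf v}$.
> 3. Among all iterates, return one with the smallest $g$.

**Proof of Theorem 1(b).** The set $A=\{\mathbf w:P(\mathbf w)\le\varepsilon/2\}$ is symmetric, and $\Pr[\mathbf v\in A]\ge1/2$ by Markov's inequality. Shifting the Gaussian density and using the symmetry gives the standard bound
$$
\Pr[\mathbf v-\mathbf w^*\in A]=e^{-\|\mathbf w^*\|^2/2\theta^2}\,\mathbb E\big[\mathbf 1_A(\mathbf v)\cosh(\mathbf v^\top\mathbf w^*/\theta^2)\big]\ge\tfrac12e^{-B^2/2\theta^2}.
$$
With probability at least $1-e^{-2}$, some round therefore has $F_{\mathbf v}(\mathbf w^*)\le g(\mathbf w^*)+\varepsilon/2$.

In that round $|\gamma_i(\mathbf v)|\le B+O(\sqrt m)$ for all $i$, so the gradients on the ball have norm at most $\mathrm{poly}$. By Lemma 1, some iterate satisfies
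$$
g(\mathbf w)\le F_{\mathbf v}(\mathbf w)\le F_{\mathbf v}(\mathbf w^*)+\varepsilon/2\le g(\mathbf w^*)+\varepsilon .
$$
Finally, $B^2/\theta^2=O(H)$. $\square$

### 3.3 Analysis

We now prove the lower bound. Put $\kappa_0=\kappa-4\lambda_1>0$. Then $\inf\psi''=-\kappa_0$, the function $\psi(u)+\kappa_0u^2/2$ is convex, and $\psi'(0)<0$. After adding a constant to $\ell$, we may assume that $\ell\ge0$ and $\psi\ge0$. The letters $c$ and $K$ denote positive constants that may change from line to line.

The loss is given, so the reduction can only choose the data and $\lambda$. We write $\mathbf w=(t,x_1,\dots,x_k)$. The coordinate $t$ will be held near $1$, which lets us place margins at chosen points of the graph of $\psi$. Each $x_i$ will be pushed toward $\pm\theta$, and its sign will encode one side of a cut.

#### 3.3.1 Holding One Coordinate in Place

Let $\pi$ be a finitely supported distribution on $\mathbb R$ with mean $\bar\pi$. Viewed as a weighted one-dimensional training set, it has the unregularized objective
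$$
h_\pi(t)=\mathbb E_{a\sim\pi}\,\psi(at)-2\lambda_1\bar\pi^2t^2 .
$$
Given a number $b_1$, define
$$
\omega(t)=\begin{cases}(t-1)^2&\text{if }|t-1|\le1,\\1+\psi(b_1t)&\text{otherwise.}\end{cases}
$$
We write $\delta_a$ for the unit mass at $a$.

**Lemma 2.** *For every $R$ there are $c_h,R'>0$ with the following property. For all $b_1,b_2,b_3\in[-R,R]$, there is a distribution $\pi$ on at most nine points of $[-R',R']$ such that $\pi\ge c_h(\delta_{b_1}+\delta_{b_2}+\delta_{b_3})$ and*
$$
h_\pi(t)-h_\pi(1)\ge c_h\,\omega(t)\quad\text{for all }t.
$$

**Proof.** *Step 1: confining the minimizers.* Start with the uniform distribution on $\{-a_0,0,1\}$, and move mass $r\le r_0\le1/6$ from $0$ to a point $a_1\in(0,1]$. Call the resulting objective $h_r$. We claim that $a_0\in(0,1]$, $r_0$, $R_0$ and $c$ can be chosen, independently of $a_1$, so that
$$
h_r(t)\ge\inf h_r+c(1+\lambda_1t^2)\quad\text{for }|t|\ge R_0. \tag{4}
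$$

If $\lambda_1>0$, take $a_0=1$. The distribution has variance at least $1/2$, so $h_r(t)\ge\lambda_1t^2-\lambda_2|t|$, while $h_r(0)=\ell(0)$. This gives (4).

If $\lambda_1=0$, then $3h_0(t)=\ell(t)+\ell(-a_0t)+\ell(0)$. As $|t|\to\infty$, this tends to $\ell(\infty)+\ell(-\infty)+\ell(0)$, which may be infinite. Its value at $t_1=a_0^{-1/2}$ tends to the smaller number $\ell(\infty)+2\ell(0)$ as $a_0\to0$. Fix a small $a_0<1$. Since $h_r\ge h_0-r\ell(0)$ and $h_r(t_1)\le h_0(t_1)$, inequality (4) holds for small $r_0$.

*Step 2: making the minimum nondegenerate.* We use a standard genericity argument. In both cases
$$
h_r(t)=h_0(t)+r\big(\psi(a_1t)-\psi(0)\big)-2\lambda_1r^2a_1^2t^2,
$$
which is concave in $r$. The function $\Gamma(t)=\partial_rh_r(t)$ has derivative $a_1(\psi'(a_1t)-8\lambda_1ra_1t)$. Fix $a_1$ so small that $\Gamma'\le a_1\psi'(0)/2<0$ on $[-R_0,R_0]$ for all $r\le r_0$.

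The function $M(r)=\min_th_r(t)$ is concave, so it has a second-order Taylor expansion at almost every point. Fix such an $r\in(0,r_0)$. For some $K$, all small $|e|$ and all $t$,
$$
M(r)+eM'(r)-Ke^2\le M(r+e)\le h_r(t)+e\,\Gamma(t).
$$
After enlarging $K$, we may substitute $e=(M'(r)-\Gamma(t))/2K$ for every $|t|\le R_0$. This gives
$$
h_r(t)-M(r)\ge\frac{(M'(r)-\Gamma(t))^2}{4K}.
$$
A minimizer $t_0$ must therefore have $\Gamma(t_0)=M'(r)$. It follows that $h_r(t)-h_r(t_0)\ge c(t-t_0)^2$ on $[-R_0,R_0]$.

The distribution has positive mean and $\psi'(0)<0$, so $h_r'(0)<0$ and $t_0\ne0$. Multiply all atoms by $t_0$ to obtain a distribution $\pi_1$. It has an atom at $0$ and nonzero mean. Together with (4), the last bound gives
$$
h_{\pi_1}(t)-h_{\pi_1}(1)\ge c\big(\min\{(t-1)^2,1\}+\lambda_1(t-1)^2\big)\quad\text{for all }t. \tag{5}
$$

*Step 3: inserting the atoms.* Let $\dot\psi(a)$ be the left derivative of $t\mapsto\psi(at)$ at $t=1$, and put
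$$
I(a)=\dot\psi(a)-8\lambda_1\bar\pi_1a+4\lambda_1\bar\pi_1^2 .
$$
The function $I$ takes both signs. If $\lambda_1=0$, this follows from $\psi'(0)\neq0$. If $\lambda_1>0$, it follows because $I(0)>0$, the point $0$ is an atom of $\pi_1$, and $\mathbb E_{\pi_1}I=h_{\pi_1}'(1-)\le0$.

Fix $a_+$ and $a_-$ with $I(a_+)>0>I(a_-)$. For $\xi\in[0,1]$, set
$$
\nu=(1-\eta_1)\big(\xi\delta_{a_+}+(1-\xi)\delta_{a_-}\big)+\frac{\eta_1}3\sum_{i=1}^3\delta_{b_i},\qquad \pi=(1-\eta_2)\pi_1+\eta_2\nu .
$$
Then $h_\pi=(1-\eta_2)h_{\pi_1}+\eta_2j$, where
$$
j(t)=\mathbb E_\nu\psi(at)-2\lambda_1\big[(1-\eta_2)(2\bar\pi_1\bar\nu-\bar\pi_1^2)+\eta_2\bar\nu^2\big]t^2 .
$$
We have $j'(1-)=\mathbb E_\nu I+O(\eta_2)$. When $\eta_1$ and $\eta_2$ are small in terms of $R$, this is positive at $\xi=1$ and negative at $\xi=0$. Choose $\xi$ so that it vanishes.

The function $j(t)+K(t-1)^2$ is convex for a constant $K$ independent of $\eta_2$. Together with $\psi\ge0$, this gives, after enlarging $K$,
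$$
j(t)-j(1)\ge-K(t-1)^2,\qquad j(t)-j(1)\ge\frac{\eta_1}3\psi(b_1t)-K\big(1+\lambda_1(t-1)^2\big).
$$
Combine (5) with the first bound when $|t-1|\le1$, and with the second otherwise. Taking $\eta_2$ small proves the lemma. $\square$

#### 3.3.2 Encoding a Sign

Define the second difference
$$
\Delta_b(t,x)=\tfrac12\big(\psi(bt+x)+\psi(bt-x)\big)-\psi(bt).
$$
For all arguments,
$$
\Delta_b(t,x)\ge-\kappa_0x^2/2,\qquad\Delta_b(t,x)\ge-\psi(bt). \tag{6}
$$
The next lemma builds a double well of width $\theta$ and depth of order $\theta^s$. The three exponents in Theorem 1 come from this depth.

**Lemma 3.** *There are constants $b_1$ and $q,\sigma,c_w>0$, and for every small $\theta>0$ numbers $b_2=O(1)$ and $\beta\in[\kappa_0/2,2\kappa_0]$, such that*
$$
W(t,x)=\Delta_{b_1}(t,x)+q\sigma^{-2}\Delta_{b_2}(t,\sigma x)+\beta x^2/2
$$
*has the following property. For every $\iota>0$ there is $K_\iota$ such that, for all sufficiently small $\theta$ and all $t,x$,*
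$$
W(t,x)-W(1,\theta)\ge c_w\theta^{s-2}(|x|-\theta)^2-\iota\theta^s-K_\iota\,\omega(t). \tag{7}
$$

**Proof.** *Step 1: the common form.* We will choose $\alpha$, $q$, $\zeta$ and $b_1$ subject to
$$
q(\kappa_0+|\alpha|)\le\kappa_0/8,\qquad0<\zeta\le\kappa_0/16,\qquad\psi''(b_1)\le-3\kappa_0/4, \tag{8}
$$
and set $\beta=-\psi''(b_1)-q\alpha-2\zeta$. Then $\beta\in[\kappa_0/2,2\kappa_0]$, and
$$
W(1,x)=S_0(x)+qS_1(x)-\zeta x^2,
$$
where
$$
S_0(x)=\Delta_{b_1}(1,x)-\tfrac12\psi''(b_1)x^2,\qquad S_1(x)=\sigma^{-2}\Delta_{b_2}(1,\sigma x)-\tfrac12\alpha x^2 .
$$
By (6) and (8),
$$
W(t,x)\ge\tfrac3{16}\kappa_0x^2-\psi(b_1t). \tag{9}
$$
Hence there is $X\ge1$, depending on $b_1$ but not on $\sigma$, such that $W(t,x)\ge\kappa_0x^2/8$ whenever $|t-1|\le1$ and $|x|\ge X$.

In each case we will find a constant $Z\ge1$ and a function $V$ with $V(1)<0$ and $V(z)-V(1)\ge c(|z|-1)^2$, such that as $\theta\to0$:

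- (i) $W(1,\theta z)\ge\theta^sV(z)-o(\theta^s)$ uniformly for $|z|\le Z$, and $W(1,\theta)=\theta^sV(1)+o(\theta^s)$;
- (ii) $W(1,x)\ge c|x|^s$ for $Z\theta\le|x|\le X$.

*Step 2: the case $s=2$.* Let $u_0$ be a point where $\psi'$ or $\psi''$ jumps. For a direction $e\in\{\pm1\}$ and small $|r|$, write
$$
\psi(u_0+er)=\psi_1(r)+J_1r_++\tfrac12J_2r_+^2,
$$
where $\psi_1\in C^2$ and $J_1\ge0$. If $J_1=0$, choose $e$ so that $J_2>0$. Put $\alpha=\psi_1''(0)$, and define $\zeta$, $\theta'$ and $V$ as follows.

| Case | $\zeta$ | $\theta'$ | $V(z)$ |
|---|---|---|---|
| $J_1>0$ | $q$ | $\theta$ | $\zeta\big(2(z^2-1)_+-z^2\big)$ |
| $J_1=0$ | $qJ_2/8$ | $\theta/2$ | $\zeta\big(2(\lvert z\rvert-\tfrac12)_+^2-z^2\big)$ |

In both rows $V(1)<0$ and $V(z)-V(1)\ge\zeta(|z|-1)^2/4$. Also $V(z)\ge\zeta z^2/2$ for $|z|\ge4$.

Fix $q$ small enough for (8). Choose a regular point $b_1$ with $\psi''(b_1)\le-\kappa_0+\zeta/4$. This determines $X$, and (6) gives $S_0(x)\ge-\zeta x^2/8$.

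Set $b_2=u_0-e\sigma\theta'$ and $\rho=(|x|-\theta')_+$. For small $\sigma$ and $|x|\le X$,
$$
S_1(x)=\frac{J_1\rho}{2\sigma}+\frac{J_2\rho^2}4+E(x),\qquad E(x)=\tfrac12\big(\psi_1''(r_x)-\alpha\big)x^2,
$$
for some $|r_x|\le\sigma(|x|+\theta)$. Fix $\sigma$ so small that $q|E(x)|\le\zeta x^2/8$ on this range. If $J_1>0$, require also that $J_1/2\sigma\ge4X+|J_2|X/4$. The first two terms of $S_1$ then sum to at least $2(x^2-\theta^2)_+$, and they vanish at $x=\theta$.

In both rows we obtain, for $|x|\le X$,
$$
W(1,x)\ge\theta^2V(x/\theta)+S_0(x)+qE(x),
$$
with equality at $x=\theta$. The error $S_0+qE$ is at least $-\zeta x^2/4$, and it is $o(\theta^2)$ for $|x|\le4\theta$. Thus (i) and (ii) hold with $Z=4$.

*Step 3: the cases $s=3,4$.* By (A3), we can choose $b_1$ to minimize $\psi''$. Then $S_0\ge0$.

If $s=3$, let $b_2$ be a point where $\psi'''$ jumps upward. If $s=4$, let $b_2$ be a regular point with $\psi^{(4)}(b_2)>0$. Such a point exists. Otherwise $\psi''$ would be concave and bounded below, hence equal to the constant $-\kappa_0$, which contradicts $\psi\ge0$. Put $\alpha=\psi''(b_2)$, and fix $q$ as in (8).

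At any point $b$, one-sided Taylor expansions give
$$
\Delta_b(1,x)=\tfrac12\psi''(b)x^2+\tfrac1{12}J_b|x|^3+\tfrac1{48}\big(\psi^{(4)}(b+)+\psi^{(4)}(b-)\big)x^4+o(x^4),
$$
where $J_b$ is the jump of $\psi'''$ at $b$. If $s=4$, then $J_{b_1}\le0$, and $S_0\ge0$ forces $J_{b_1}=0$.

We can therefore fix $\sigma$ so small that $S_1(x)\ge c|x|^s$ for $|x|\le X$. Moreover, $S_0(x)+qS_1(x)=(A+o(1))|x|^s$ as $x\to0$, for some $A>0$. Set
$$
\zeta=\tfrac s2A\theta^{s-2},\qquad V(z)=A\big(|z|^s-\tfrac s2z^2\big).
$$
Then (8) holds for small $\theta$, and $V(1)<0$. The difference $V(z)-V(1)$ equals $A(|z|-1)^2(|z|+\frac12)$ for $s=3$, and $A(z^2-1)^2$ for $s=4$. Property (i) follows from the expansion. Property (ii) follows from $W(1,x)\ge c|x|^s-\zeta x^2$ by taking $Z$ large.

*Step 4: varying $t$.* Put $\tau=|t-1|$ and $Q(x)=(|x|+\theta)^{s-2}(|x|-\theta)^2$. For small $\theta$, we have $W(1,\theta)<0$. Properties (i) and (ii) then give
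$$
W(1,x)-W(1,\theta)\ge cQ(x)-o(\theta^s)\quad\text{for }|x|\le X. \tag{10}
$$
We claim that for $\tau\le1$ and $|x|\le X$,
$$
W(t,x)-W(1,\theta)\ge cQ(x)-o(\theta^s)-K\tau|x|^{s/2}-K\tau^2. \tag{11}
$$

If $s\ge3$, then $\psi''$ is locally Lipschitz. Hence $|W(t,x)-W(1,x)|\le K\tau x^2$, and (11) follows from (10).

If $s=2$, use the convex function $\Phi(u)=\psi(u)+\kappa_0u^2/2$. We have
$$
\Delta_b(t,x)+\tfrac12\kappa_0x^2=\tfrac12\int(|x|-|u-bt|)_+\,d\Phi'(u).
$$
Let $K_1$ be a constant with $K_1\ge\max\{|b_1|,|b_2|/\sigma\}$, and put $x'=(|x|-K_1\tau)_+$. In both second differences of $W$, replacing $(t,x)$ by $(1,x')$ does not increase the integrand. Therefore
$$
W(t,x)\ge W(1,x')-K(x^2-x'^2)\ge W(1,x')-2KK_1\tau|x| .
$$
Apply (10) at $x'$ and use $Q(x)\le2Q(x')+2K_1^2\tau^2$. This proves (11).

For any $\iota_1>0$, we have $K\tau|x|^{s/2}\le\iota_1|x|^s+K^2\tau^2/\iota_1$. Also $|x|^s\le16\theta^s+4Q(x)$. With $\iota_1=\min\{\iota/32,c/8\}$, inequality (11) implies (7), with a constant $c_w$ that does not depend on $\iota$.

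It remains to treat $\tau\le1$ with $|x|>X$, and $\tau>1$. In the first case, (7) follows from the choice of $X$. In the second, it follows from (9) and $(|x|-\theta)^2\le x^2+1$. Both cases use $W(1,\theta)<0$ and require only $c_w\le\kappa_0/8$. $\square$

#### 3.3.3 The Reduction

**Proof of Theorem 1(c).** Take $D$ and $\mu\le1$ from Fact 1. Consider a multigraph with $k$ vertices, edge set $\mathcal E$ and maximum degree at most $D$.

*The constants.* Put
$$
\iota=\frac\mu{D+3},\qquad\eta=\frac{c_w\iota}{4D\kappa_0}.
$$
Choose a regular point $b_3$ with $\psi''(b_3)<-(1-\iota)\kappa_0$. Apply Lemma 3 with error parameter $2\iota\eta\kappa_0$, and call the resulting constant $K_w$.

Apply Lemma 2 to $b_1,b_2,b_3$ to obtain $\pi$. These three points stay bounded as $\theta\to0$, so $c_h$ does not depend on $\theta$. Fix $p>0$ with
$$
p\cdot\max\{2K_w,\,1,\,q\sigma^{-2},\,\eta D\}\le c_h .
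$$
Finally, let $\theta$ be any power of two with
$$
K_0/k\le\theta^2\le\theta_0^2,
$$
where $K_0$ is a large constant and $\theta_0$ is a small one.

*The training set.* We first allow real coordinates and weighted examples. In $\mathbb R^{k+1}$, start with the examples $a\mathbf e_0$, where $a\sim\pi$. To *split* some mass at $b$ along a vector $\mathbf u$ means to move it from $b\mathbf e_0$ to $b\mathbf e_0\pm\mathbf u$ in equal halves. Perform the following splits.

- For each vertex $i$, split mass $p/k$ at $b_1$ along $\mathbf e_i$.
- For each vertex $i$, split mass $pq\sigma^{-2}/k$ at $b_2$ along $\sigma\mathbf e_i$.
- For each edge $ij$, split mass $p\eta\theta^{s-2}/k$ at $b_3$ along $\mathbf e_i-\mathbf e_j$.

The choice of $p$ ensures that enough mass is available. Set $\lambda=p\beta/k$. Splitting does not change the margin mean of any $\mathbf w$, so (2) becomes
$$
g(t,x)=h_\pi(t)+\frac\lambda2t^2+\frac pk\sum_iW(t,x_i)+\frac{p\eta\theta^{s-2}}k\sum_{ij\in\mathcal E}\Delta_{b_3}(t,x_i-x_j).
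$$
Define
$$
g_0=h_\pi(1)+\lambda/2+pW(1,\theta),\qquad U=2p\eta\kappa_0\theta^s .
$$

*A large cut gives a small objective.* Take $t=1$, and take $x_i=\pm\theta$ according to a maximum cut. For small $\theta$, we have $\Delta_{b_3}(1,\pm2\theta)\le-2(1-\iota)\kappa_0\theta^2$. Hence
$$
\min g\le g_0-(1-\iota)U\,\mathrm{OPT}/k. \tag{12}
$$

*A small objective gives a large cut.* Given any $(t,x)$, let $T=\{i:x_i\ge0\}$ and $d_i=|x_i|-\theta$. The inequality $(a+b)^2\le(1+\iota)a^2+(2/\iota)b^2$ gives
$$
\sum_{ij\in\mathcal E}(x_i-x_j)^2\le4(1+\iota)\theta^2\,\mathrm{cut}(T)+\frac{4D}\iota\sum_id_i^2 .
$$
By (6) and the choice of $\eta$, the edge term of $g$ is at least
$$
-(1+\iota)U\,\frac{\mathrm{cut}(T)}k-\frac{pc_w\theta^{s-2}}{2k}\sum_id_i^2 .
$$
For the regularizer on $t$, we have
$$
\frac\lambda2(t^2-1)\ge-\lambda\sqrt{\omega(t)}\ge-\frac{c_h}4\omega(t)-\frac{\lambda^2}{c_h}.
$$
Since $\lambda\le2p\kappa_0\theta^2/K_0$ and $\theta^4\le\theta^s$, a large $K_0$ ensures that $\lambda^2/c_h\le\iota U$. Adding these estimates to those of Lemmas 2 and 3 yields
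$$
g(t,x)\ge g_0-(1+\iota)U\,\frac{\mathrm{cut}(T)}k-2\iota U+\frac{c_h}4\omega(t)+\frac{pc_w\theta^{s-2}}{2k}\sum_id_i^2. \tag{13}
$$

Suppose that $g(t,x)\le\min g+\iota U$. Compare (12) with (13), using $\mathrm{cut}(T)\le\mathrm{OPT}\le Dk/2$. We obtain
$$
\mathrm{cut}(T)\ge\mathrm{OPT}-(D+3)\iota k=\mathrm{OPT}-\mu k .
$$
The same comparison shows that the last two terms of (13) sum to at most $U$. For small $\theta_0$, this forces $|t-1|\le1$ and $\sum_id_i^2=O(k\theta^2)$. Thus every $\iota U$-optimal point solves the cut problem and has squared norm $O(k\theta^2)$.

*Passing to a finite input.* Divide all examples by a constant so that their norms are at most $1/2$, and divide $\lambda$ by its square. This only rescales $\mathbf w$.

Apart from the graph, the instance is now described by a constant number of reals in $[-1,1]$: the distinct coordinates, the distinct masses, and $\lambda$. Round each down to a multiple of $1/m$, and assign the leftover mass to the example $\mathbf 0$. Repeating examples gives an unweighted training set of size $m$, with objective $\tilde g$.

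We have $\lambda=\Theta(1/k)$, so rounding at most halves $\lambda$ when $m$ is a large polynomial in $k$. Both objectives then equal $\ell(0)$ at the origin and are at least $\lambda\|\mathbf w\|^2/4-\lambda_2\|\mathbf w\|$. Hence every point at which either is at most $\ell(0)+1$ lies in a ball of radius $O(k)$.

By (A1), the objectives differ on this ball by at most $k^{O(1)}/m$. Since $U=\Omega(k^{-2})$, a suitable $m=k^{O(1)}$ makes this difference at most $\iota U/4$. Choose rational parameters
$$
\varepsilon=\Theta(\theta^s)\ \text{ with }\ \varepsilon\le\iota U/2,\qquad B=\Theta(\sqrt k\,\theta),
$$
with a sufficiently large constant in $B$. Every $\varepsilon$-optimal point of $\tilde g$ is $\iota U$-optimal for $g$. It therefore solves the cut problem and has norm at most $B$. In particular, the rounded instance satisfies the promise.

The reals being rounded need not be computable. However, there are only $m^{O(1)}$ possible roundings, so we try them all. We stop each run of the training algorithm at its claimed time bound, and keep the largest cut found.

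*The running time.* The input length, $B$ and $1/\varepsilon$ are polynomial in $k$, and
$$
H=B^2/\varepsilon^{2/s}=O(k).
$$
A training algorithm with time $2^{cH}\,\mathrm{poly}$ would solve $\mathrm{Cut}(D,\mu)$ in time $2^{O(ck)}k^{O(1)}$. For small $c$, this contradicts Fact 1 under Gap-ETH. Likewise, time $\mathrm{poly}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

Taking $K_0\le k\theta^2<4K_0$ lets us fix $B$ to a constant. Taking $\theta$ constant lets us fix $\varepsilon$. $\square$

## 4. Case Study

Table 1 applies Theorem 1 to several extensions of LDM. We take $C,\lambda_1,\lambda_2,\lambda_4>0$. In the first row, $\varphi$ is any polynomial that is bounded below and has $\varphi'(0)<C+\lambda_2$, so raw margin moments of any fixed order are allowed.

**Table 1.** Complexity of training. The lower bounds in the last column assume Gap-ETH.

| Loss $\ell(u)$ | Polynomial time if | Time otherwise |
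|---|---|---|
| $C(1-u)_++\varphi(u)$ | $\varphi''\ge-4\lambda_1$ everywhere | $2^{\Theta(B^2/\varepsilon)}$ |
| $C(1-u)_++\lambda_3u^3+\lambda_4u^4$ | $3\lambda_3^2\le16\lambda_1\lambda_4$ | $2^{\Theta(B^2/\varepsilon)}$ |
| $\lambda_3u^3+\lambda_4u^4$ | $3\lambda_3^2\le16\lambda_1\lambda_4$ | $2^{\Theta(B^2/\sqrt\varepsilon)}$ |
| $C(1-u)_++1/(1+e^u)$ | $\lambda_1\ge1/(24\sqrt3)$ | $2^{\Theta(B^2/\varepsilon)}$ |
| $1/(1+e^u)$ | $\lambda_1\ge1/(24\sqrt3)$ | $2^{\Theta(B^2/\sqrt\varepsilon)}$ |

The thresholds follow from $\kappa=3\lambda_3^2/4\lambda_4$ for the quartic and $\kappa=1/(6\sqrt3)$ for the sigmoid.

The hinge loss is convex and does not move either threshold. Beyond the threshold, however, it raises the exponent from $B^2/\sqrt\varepsilon$ to $B^2/\varepsilon$. The reason appears in Lemma 3: the kink stops a coordinate sharply at $\pm\theta$, which allows a deeper well.

Using the squared hinge instead still gives $s=2$, while the cubed hinge gives $s=3$. In either case $\kappa$ must be recomputed for the new loss.

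## 5. Related Work

Zhang et al. [4] is the closest earlier work. They minimize any 1-Lipschitz loss over the unit ball in time $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ times a polynomial, by guessing the margins of a subsample. They also rule out polynomial time for one piecewise linear loss unless $\mathrm{RP}=\mathrm{NP}$. Algorithm 1 shares their idea of guessing margins at random. Their setting permits concave kinks and a hard norm constraint. Ours treats the regularized objective with the mean and variance terms, and obtains matching exponents for each admissible loss.

Hush [11] proved hardness of training a sigmoidal node without norm bounds. Ben-David and Simon [12] studied the minimization of margin errors. For constant-factor proper learning with margin $\gamma$, Diakonikolas et al. [13] obtained time $2^{\tilde O(1/\gamma^2)}$ and a nearly matching lower bound under the Exponential Time Hypothesis. Encoding a gap problem in many small coordinates of the weight vector is an idea used in their reductions. Lemmas 2 and 3 allow such an encoding for an arbitrary admissible loss, with no constraint on $\mathbf w$ and arbitrarily close to the threshold.

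Several algorithmic ingredients are standard. The search over the mean in Theorem 1(a) is the usual treatment of low-rank non-convexity [14], and the penalty for $s=2$ is the usual quadratic convexification of a weakly convex function. Inequality (3) is a variant of star-convexity [15]. Nesterov [16] controls the third derivative of a convex function through its second and fourth derivatives. Lemma 1 is similar in spirit, with global optimality of $\mathbf w^*$ taking the place of convexity.

## 6. Conclusions

Among admissible losses, LDM can be extended in polynomial time as long as the negative curvature is at most $4\lambda_1$, and no further unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under Gap-ETH, exactly three exponential rates occur beyond that point, and the hinge loss selects the most expensive one.

Losses with concave kinks lie outside this classification. Our lower bounds also hold under the constraint $\|\mathbf w\|\le B$, since the hard instances have their minimizers in that ball. The algorithms for $s=3,4$ use unconstrained optimality, and we have not extended them to the constrained problem.
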